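\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{The critical weight for linear BSDEs with Markov chains and fractional Brownian motion in infinite horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast a solution of an infinite horizon backward stochastic differential equation (BSDE) with regime switching and fractional noise must decay in order to be unique. We treat scalar linear equations whose coefficients are functions of a finite irreducible Markov chain, with a nondegenerate jump coefficient, Hurst index $H>1/2$ and the Wick--It\^o--Skorokhod integral. Solutions that are square integrable with weight $e^{2Ks}$ are unique for $K>K^*$ and are never unique for $K<K^*$. The number $2K^*$ is the free energy of a one-dimensional spin system with a long-range interaction. Suppose the generator is $\pm\ell$ times the fractional integrand and the sign flips at rate $q$. Then uniqueness holds exactly for $K\ge K^*$. Moreover, $K^*$ grows like $q^{2H-1}$ as $q\to\infty$ and vanishes like $(\log(1/q))^{-(2H-1)/(2-2H)}$ as $q\to0$, and we compute both constants. The Brownian analogue of $K^*$ is $\ell^2/2$ for every $q$. It follows that the uniqueness statements of Liu, Fan and Li for backward and forward-backward equations fail. As long as the generator may depend on the fractional integrand, no choice of $K$ in terms of Lipschitz and monotonicity constants restores them.
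\end{abstract}

\section{Introduction}

Backward stochastic differential equations describe the adjoint variables of stochastic control problems and games. On an infinite horizon there is no terminal value. Its place is taken by the requirement that the solution be square integrable with a weight $e^{2Ks}$, and the first question is which weights single out one solution.

For semimartingale noise, Lipschitz and monotonicity constants answer this question. Infinite horizon equations are studied with Brownian noise in \cite{PS,WY}, with jumps in \cite{Yu}, and with Markov chains in \cite{DLLZ,WX}. For example, if the generator has Lipschitz constants $l_y,l_z$ in $(y,z)$ and does not involve the jump integrand, then It\^o's formula gives uniqueness once $2K>2l_y+l_z^2$. The transition rates of the chain play no role.

Less is known for fractional Brownian motion (fBm). Linear equations with deterministic coefficients are studied in \cite{BHOS,B05}, and nonlinear equations whose data are functions of a Gaussian process in \cite{HP,MN,B14}. The closest work to ours is that of Bender and Viitasaari \cite{BV}. For linear equations with deterministic coefficients, they represent the solution by a shifted quasi-conditional expectation, which gives uniqueness. They also show that some square integrable terminal value admits no solution. All these results concern a finite horizon without switching.

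Liu, Fan and Li \cite{LFL} combine a Brownian motion $W$, an fBm $B^H$ and a Markov chain $\alpha$ on an infinite horizon, in preparation for a zero-sum game. Their backward equation has the form
\begin{equation}\label{bsde}
dy(s)=\big[g(\alpha(s),y(s),z(s),r(s),f(s))+\varphi(s)\big]ds+z(s)\cdot dW(s)+r(s)\,dB^H(s)+f(s)\cdot dM(s).
\end{equation}
A distinctive feature is that $g$ may depend on the regime and on the fractional integrand $r$ at the same time. Theorem 4.3 of \cite{LFL} asserts unique solvability for every Lipschitz generator and every $K>0$, and Theorem 5.4 extends this to forward-backward equations (FBSDEs). The Brownian theory suggests that $K>0$ should be replaced by a lower bound involving the Lipschitz constants. We show that this is not enough, and we find the exact replacement for scalar linear generators. Our contributions are as follows.

\begin{itemize}
\item Let $g$ be scalar and linear with regime-dependent coefficients (Assumption A below), and let $b(i)$ be the coefficient of $r$. Theorem~\ref{main} shows that uniqueness holds for $K>K^*$ and fails for $K<K^*$, where
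\begin{equation}\label{Kstar}
2K^*=\lim_{T\to\infty}\frac1T\log E\left[\Theta_{0,T}^2\exp\left(\frac{|\cot\pi H|}{4\pi H}\int_0^T\!\!\int_0^T\frac{|b(\alpha(s))-b(\alpha(t))|^2}{|s-t|^{2H}}\,ds\,dt\right)\right].
\end{equation}
Here $\Theta$ is the usual adjoint process of the part of $g$ that does not involve $r$. On every finite horizon these equations have at most one solution.

\item For $g=b(\alpha)r$ with nonconstant $b$, Theorem~\ref{fast} gives the exact asymptotics of $K^*$ under fast switching. Theorem~\ref{slow} does the same under slow switching, provided that a maximizing and a minimizing state of $b$ communicate directly.

\item For $g=\pm\ell r$ with a symmetric two-state chain, we also settle the endpoint: uniqueness holds if and only if $K\ge K^*$. Here $K^*\to\infty$ with the switching rate, however small $\ell>0$ is. Corollary~\ref{fb} draws the consequences for \cite{LFL}.
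\end{itemize}

The reason for \eqref{Kstar} is that a Lipschitz constant measures only the size of $b(\alpha(\cdot))$. The cost of removing this coefficient by a shift of $B^H$ measures $H-\frac12$ of its derivatives, so every switch adds to the cost. The uniqueness proof uses the shift of \cite{BHOS,BV}, now chosen as a function of the path of the chain. The main new step is the construction of adapted solutions that attain the same rate of decay.

Section 2 fixes the setting. Section 3 studies the limit in \eqref{Kstar}. Section 4 proves the threshold theorem, and Section 5 examines the effect of the switching rate. Section 6 treats FBSDEs, and Section 7 concludes.

\section{Preliminaries and notations}

Fix $H\in(\frac12,1)$ and put
\[
\beta=2H-1,\qquad c_H=\Gamma(2H+1)\sin\pi H,\qquad J_H=\frac{|\cot\pi H|}{4\pi H}.
\]
We work on a product space $\Omega'\times C([0,\infty))$. The first factor carries a $d$-dimensional Brownian motion $W$ and an independent Markov chain $\alpha$ on $\{1,\dots,m\}$, with rates $q_{ij}$ and a deterministic initial state. The second factor carries a one-dimensional fBm $B^H$, and $E^B$ denotes integration over it. We write $E_i$ when $\alpha(0)=i$. The augmented filtrations of $(W,\alpha)$ and of $(W,\alpha,B^H)$ are $\mathbb G=(\cG_t)$ and $\mathbb F=(\mathcal F_t)$.

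Let $M_{ij}$ be the compensated number of jumps from $i$ to $j$, and set
\[
f\cdot dM=\sum_{i\ne j}f_{ij}\,dM_{ij},\qquad |f(s)|^2=\sum_{j\neq\alpha(s-)}q_{\alpha(s-)j}\,|f_{\alpha(s-)j}(s)|^2 .
\]
The space $L^{2,K}_{\mathbb F}$ consists of the $\mathbb F$-progressive processes with
\[
\|X\|_K^2=E\int_0^\infty e^{2Ks}|X(s)|^2ds<\infty .
\]
The integrands $z$ and $f$ are taken predictable. We write $\|\cdot\|_{L^p}$ for the norm of $L^p(\Omega)$.

\medskip\noindent\textbf{Assumption A.} (i) The chain $\alpha$ is irreducible.

\noindent(ii) The generator is scalar and has the form $g(i,y,z,r,f)=g_0(i,y,z,f)+b(i)r$, where
\[
g_0(i,y,z,f)=a(i)y+c(i)\cdot z+\sum_{j\ne i}q_{ij}\vartheta_{ij}f_{ij}.
\]
Here $a(i),b(i),\vartheta_{ij}\in\R$, $c(i)\in\R^d$, and $\vartheta_{ij}\neq1$.

\medskip
Assumption A is in force throughout. The adjoint process of $g_0$ is defined for $s\ge t$ by
\[
d\Theta_{t,s}=-\Theta_{t,s-}\big[a(\alpha)\,ds+c(\alpha)\cdot dW+\vartheta\cdot dM\big],\qquad\Theta_{t,t}=1.
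\]
It is multiplicative and never vanishes. For every $p\ge1$ we have $E_i\sup_{s\le T}|\Theta_{0,s}|^p\le C_pe^{C_pT}$.

We use the following standard facts about linear BSDEs; see \cite{PP,CE}. Let $w$ be bounded and $\psi$ square integrable, both $\mathbb G$-progressive, and let $X\in L^2(\cG_{t_2})$. Then
\begin{equation}\label{classical}
dY=\big[g_0(\alpha,Y,Z,F)+wY+\psi\big]ds+Z\cdot dW+F\cdot dM,\qquad Y(t_2)=X,
\end{equation}
has a unique square integrable $\mathbb G$-adapted solution on $[t_1,t_2]$. If $\psi=0$, then
\begin{gather}
Y(t_1)=E\Big[\Theta_{t_1,t_2}\,e^{-\int_{t_1}^{t_2}w\,ds}X\,\Big|\,\cG_{t_1}\Big],\label{repr}\\
E\Big[\int_{t_1}^{t_2}(Y^2+|Z|^2+|F|^2)\,ds\,\Big|\,\cG_{t_1}\Big]\le C\,E[X^2\mid\cG_{t_1}].\label{est}
\end{gather}
The constant depends only on $g_0$, the rates, $\sup|w|$ and $t_2-t_1$.

For a square integrable function $k$ with bounded support in $[0,\infty)$, let $B^H(k)$ be its Wiener integral. With $\hat k(\tau)=\int e^{-i\tau s}k(s)ds$, its variance is
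\begin{equation}\label{Hnorm}
\|k\|_H^2=H\beta\iint k(s)k(t)|s-t|^{\beta-1}ds\,dt=\frac{c_H}{2\pi}\int_\R|\hat k(\tau)|^2|\tau|^{-\beta}d\tau ;
\end{equation}
see \cite{DHP,NS}. By Young's inequality, $\|k\|_H^2\le C_T\int k^2$ when $k$ is supported in an interval of length $T$. For bounded $k$ we set
\[
\cW_s(k)=\exp\Big(B^H(k\one_{[0,s]})-\tfrac12\|k\one_{[0,s]}\|_H^2\Big),\qquad\text{so that}\qquad E^B\cW_s(k)^2=e^{\|k\one_{[0,s]}\|_H^2}.
\]

Let $\mathcal H$ be the closed linear span of $B^H$ in $L^2$. Each $\xi\in\mathcal H$ determines a locally square integrable function $h_\xi$ on $[0,\infty)$ through $E^B[\xi B^H(k)]=\int kh_\xi$. For $X\in L^2(\Omega)$ define the $S$-transform in the fractional variable by
\begin{equation}\label{CM}
S_\xi X=E^B\big[Xe^{\xi-\|\xi\|^2/2}\big]=E^B\Big[X\Big(\omega',B^H+\int_0^\cdot h_\xi\,ds\Big)\Big].
\end{equation}
The second equality is the Cameron--Martin formula. If $S_\xi X=0$ for all $\xi=B^H(k)$ with $k\in C_c^\infty(0,\infty)$, then $X=0$; see \cite{Ja}.

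A square integrable process $r$ has Wick--It\^o--Skorokhod integral $X=\int_0^tr\,dB^H\in L^2(\Omega)$ if
\begin{equation}\label{sk}
S_\xi X=\int_0^tS_\xi r(s)\,h_\xi(s)\,ds\quad\text{a.s., for every }\xi\in\mathcal H .
\end{equation}
This is the usual divergence integral \cite[Example 2.4(i)]{BV}, and it extends the integral of \cite{DHP}, on which \cite{LFL} relies. For almost every $\omega'$, both sides of \eqref{sk} are continuous in $\xi$. The exceptional set can therefore be chosen independent of $\xi$, and we may let $\xi$ depend on $\omega'$.

A \emph{solution in $L^{2,K}_{\mathbb F}$} of \eqref{bsde} is a quadruple $(y,z,r,f)$ of such processes with the following property. For every $t$, we have $y(t)\in L^2(\mathcal F_t)$, the integral $\int_0^tr\,dB^H$ exists, and the integrated equation on $[0,t]$ holds almost surely.

\section{Free energy of the Markov chain}

For an interval $I$ and $\varepsilon\ge0$, define
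\[
\cQ_I^\varepsilon(v,h)=J_H\iint_{I\times I}\frac{(v(s)-v(t))(h(s)-h(t))}{(\varepsilon+|s-t|)^{2H}}\,ds\,dt,\qquad \cQ^\varepsilon_I(h)=\cQ^\varepsilon_I(h,h).
\]
We omit the superscript when $\varepsilon=0$. The constant $J_H$ is chosen so that
\begin{equation}\label{cos}
2J_H\int_\R(1-\cos\tau u)\,|u|^{-2H}du=|\tau|^\beta/c_H .
\end{equation}
Plancherel's theorem then gives $\cQ_\R(h)=(2\pi c_H)^{-1}\int|\hat h|^2|\tau|^\beta d\tau$ for $h\in L^2(\R)$. Comparing with \eqref{Hnorm}, we obtain
\begin{equation}\label{dual}
\|k\|_H=\sup\Big\{\int kh\,ds:\ h\in L^2(\R),\ \cQ_\R(h)\le1\Big\}.
\end{equation}
The supremum may be restricted to Schwartz functions. By the Riesz representation theorem, every $h\in L^2(\R)$ with $\cQ_\R(h)<\infty$ determines $\xi(h)\in\mathcal H$, linear in $h$, such that
\begin{equation}\label{xih}
h_{\xi(h)}=h\ \text{ on }[0,\infty),\qquad\|\xi(h)\|^2\le\cQ_\R(h).
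\end{equation}

For a bounded interval $I$ we have
\begin{equation}\label{bdry}
\int_I\int_{\R\setminus I}|s-t|^{-2H}dt\,ds=\frac{2|I|^{1-\beta}}{\beta(1-\beta)}.
\end{equation}
Consequently, if $h$ vanishes off $I$ and $h'$ vanishes on $I$, then
\begin{equation}\label{cross}
\cQ_I(h)\le\cQ_\R(h)\le\cQ_I(h)+C\|h\|_\infty^2|I|^{1-\beta},\qquad|\cQ_\R(h,h')|\le C\|h\|_\infty\|h'\|_\infty|I|^{1-\beta}.
\end{equation}

\begin{lemma}\label{steps}
Let $e_H=8c_H^{-1}\sum_{p\ge1\text{ odd}}(\pi p)^{\beta-2}$.

(i) If $h=\sum_ph_p\one_{I_p}$ is a finite sum over disjoint bounded intervals, then
\[
\cQ_\R(h)\le e_H\sum_ph_p^2|I_p|^{1-\beta}.
\]

(ii) The square wave $\sigma(s)=(-1)^{\lfloor s\rfloor}$ satisfies $\lim_{\varepsilon\downarrow0}\lim_{n\to\infty}n^{-1}\cQ^\varepsilon_{[0,n]}(\sigma)=e_H$.
\end{lemma}

\begin{proof}
(i) For $\mu>0$, the Green function of $\mu^2-\partial^2$ on $\R$ is $e^{-\mu|s-t|}/(2\mu)$. Hence
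\[
\iint(h(s)-h(t))^2e^{-\mu|s-t|}ds\,dt=\frac4\mu\int h^2-4\mu\sup_{u\in H^1(\R)}\int(2hu-u'^2-\mu^2u^2).
\]
On each $I_p$, let $u$ solve $\mu^2u-u''=h_p$ with zero boundary values, and put $u=0$ elsewhere. For this $u$ the last integral equals
\[
\sum_p\frac{h_p^2}{\mu^2}\Big(|I_p|-\frac2\mu\tanh\frac{\mu|I_p|}2\Big).
\]
The left side is therefore at most $8\mu^{-2}\sum_ph_p^2\tanh(\mu|I_p|/2)$. Integrating against $J_H\mu^\beta d\mu/\Gamma(2H)$ gives the inequality with the constant
\[
\frac{8J_H}{\Gamma(2H)}\int_0^\infty\mu^{\beta-2}\tanh\frac\mu2\,d\mu .
\]
This constant equals $e_H$, because
\[
\tanh\frac\mu2=\sum_{p\ge1\text{ odd}}\frac{4\mu}{\mu^2+\pi^2p^2},\qquad\int_0^\infty\frac{\mu^{\beta-1}d\mu}{\mu^2+A^2}=\frac{\pi A^{\beta-2}}{2\sin(\pi\beta/2)}.
\]

(ii) The inner limit is $J_H\int_\R\rho(u)(\varepsilon+|u|)^{-2H}du$, where
\[
\rho(u)=\int_0^1(\sigma(s+u)-\sigma(s))^2ds=\sum_{p\ge1\text{ odd}}\frac{16}{\pi^2p^2}(1-\cos\pi pu).
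\]
Monotone convergence and \eqref{cos} complete the proof.
\end{proof}

\noindent\textit{Remark}: Lemma~\ref{steps} is a continuum version of the optimality of periodic blocks, which Giuliani, Lebowitz and Lieb \cite{GLL} proved for long-range Ising chains by reflection positivity. The decomposition of the kernel into exponentials is taken from their work. Part (i) is also an instance of the comparison between the spectral and restricted fractional Laplacians \cite{MuN}.

\medskip
Put $\ell=\frac12(\max b-\min b)$ and $\bar q=\max_i\sum_{j\ne i}q_{ij}$. Let $N_T$ be the number of jumps of $\alpha$ in $[0,T]$. Subtract the midpoint of the range of $b$, and apply Lemma~\ref{steps}(i) and then the inequalities of H\"older and Young. For every $x>0$ this gives
\begin{equation}\label{jumps}
\cQ_{[0,T]}(b(\alpha))\le e_H\ell^2(N_T+1)^\beta T^{1-\beta}\le e_H\ell^2\big[\beta x^{\beta-1}(N_T+1)+(1-\beta)x^\beta T\big].
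\end{equation}
Since $N_T$ is dominated by a Poisson variable of mean $\bar qT$, we also have
\begin{equation}\label{poisson}
E_ie^{sN_T}\le\exp\big(\bar qT(e^s-1)\big),\qquad s\ge0.
\end{equation}
Define the partition functions
\[
\cZ_T(i)=E_i\big[\Theta_{0,T}^2\,e^{\cQ_{[0,T]}(b(\alpha))}\big],\qquad
\widetilde\cZ_T=\max_iE_i\big[\Theta_{0,T}^2\,e^{\cQ_\R(b(\alpha)\one_{[0,T]})}\big].
\]

\begin{lemma}\label{free}
The limit $\Lambda=\lim_{T\to\infty}T^{-1}\log\cZ_T(i)$ exists, is finite and does not depend on $i$. Moreover, $\widetilde\cZ_T\le C_\eta e^{(\Lambda+\eta)T}$ for all $\eta>0$ and $T>0$, and $T^{-1}\log\widetilde\cZ_T\to\Lambda$.
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality, \eqref{jumps} and \eqref{poisson} give $\cZ_T(i)\le Ce^{CT}$. Restricting to paths without jumps gives $\cZ_T(i)\ge e^{-CT}$.

The integrand of $\cQ$ is nonnegative, so $\cQ_{[0,T+S]}\ge\cQ_{[0,T]}+\cQ_{[T,T+S]}$. By the Markov property, $\min_i\cZ_T(i)$ is supermultiplicative in $T$. Fekete's lemma shows that it has a finite growth rate $\Lambda$. Also,
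\[
\cZ_{T+1}(i)\ge E_i\big[\Theta_{0,1}^2\one_{\{\alpha(1)=j\}}\big]\,\cZ_T(j),
\]
and the first factor is positive by Assumption A. Hence all $\cZ_T(i)$ have the same growth rate. Finally, \eqref{cross} shows that $\widetilde\cZ_T$ and $\max_i\cZ_T(i)$ differ by a factor of at most $e^{CT^{1-\beta}}$.
\end{proof}

We define $K^*=\Lambda/2$, in agreement with \eqref{Kstar}. The next lemma controls the correlations of the fBm between different time blocks. For $\varepsilon>0$ and a bounded function $v$ on a bounded interval $I$, put
\[
k_{I,v}(s)=-2J_H\one_I(s)\int_I\frac{v(s)-v(t)}{(\varepsilon+|s-t|)^{2H}}\,dt .
\]
This function is bounded. By symmetrization, every bounded $h$ satisfies
\begin{equation}\label{kh}
\int k_{I,v}\,h\,ds=-\cQ_I^\varepsilon(v,h).
\end{equation}

\begin{lemma}\label{blocks}
For finitely many disjoint bounded intervals $I_n\subset[0,\infty)$ and bounded functions $v_n$,
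\[
\Big\|\sum_nk_{I_n,v_n}\Big\|_H^2\le\sum_n\cQ_{I_n}^\varepsilon(v_n).
\]
\end{lemma}

\begin{proof}
Let $h$ be a Schwartz function. By \eqref{kh} and the Cauchy--Schwarz inequality,
\[
\Big|\int\sum_nk_{I_n,v_n}h\,ds\Big|^2\le\sum_n\cQ^\varepsilon_{I_n}(v_n)\cdot\sum_n\cQ^\varepsilon_{I_n}(h)\le\sum_n\cQ^\varepsilon_{I_n}(v_n)\cdot\cQ_\R(h).
\]
Now apply \eqref{dual}.
\end{proof}

\section{Infinite horizon BSDE}

We first record how the equation behaves under a shift of $B^H$ that depends on the chain.

\begin{lemma}\label{shift}
Let $\xi:\Omega'\to\mathcal H$ be measurable. Assume that $\int_0^\cdot h_\xi\,ds$ is $\mathbb G$-adapted and that $e^{\|\xi\|^2}$ has moments of all orders. Write $\bar X=S_\xi X$.

If $z,f$ are $\mathbb F$-predictable and square integrable on $[0,T]$, then $\bar z,\bar f$ are $\mathbb G$-predictable and $S_\xi$ commutes with the integrals against $W$ and $M$. The suprema over $[0,T]$ of $|\int\bar z\cdot dW|$ and $|\int\bar f\cdot dM|$ belong to $L^{3/2}$. For every solution of \eqref{bsde} on $[0,T]$, the process $\bar y$ is $\mathbb G$-adapted and has a version satisfying
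\begin{equation}\label{shifted}
d\bar y=\big[g_0(\alpha,\bar y,\bar z,\bar f)+(b(\alpha)+h_\xi)\bar r+\bar\varphi\big]ds+\bar z\cdot dW+\bar f\cdot dM .
\end{equation}
\end{lemma}

\begin{proof}
The measurability statements follow from the second expression in \eqref{CM}. The first expression gives
\begin{equation}\label{CS}
|\bar X|^2\le e^{\|\xi\|^2}E^BX^2 .
\end{equation}
By H\"older's inequality, $S_\xi$ is bounded from $L^2$ to $L^{3/2}$.

Again by \eqref{CS}, the quadratic variation of $\int\bar z\cdot dW$ is at most $e^{\|\xi\|^2}\int E^B|z|^2ds$. That of $\int\bar f\cdot dM$ is at most $e^{\|\xi\|^2}\sum_{i\ne j}\int E^Bf_{ij}^2\,d[M_{ij}]$. The inequalities of Burkholder--Davis--Gundy and H\"older bound the $L^{3/2}$ norms of the two suprema by a constant times the $L^2$ norms of $z$ and $f$.

For elementary integrands the commutation is clear, because $W$ and $M$ are functions on $\Omega'$. The bounds just proved extend it to all integrands. Applying $S_\xi$ to \eqref{bsde} and using \eqref{sk} gives \eqref{shifted}.
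\end{proof}

\begin{lemma}\label{apriori}
Let $(y,z,r,f)$ be a square integrable solution of \eqref{bsde} on $[0,T]$.

(i) For $0\le t<T$ and $k\in C_c^\infty(0,\infty)$,
\begin{equation}\label{key}
E\big|S_{B^H(k)}y(t)\big|\le C_{t,k}\Big(\widetilde\cZ_{T-t}^{1/2}\,\|y(T)\|_{L^2}+\int_t^T\widetilde\cZ_{s-t}^{1/2}\,\|\varphi(s)\|_{L^2}\,ds\Big),
\end{equation}
where $C_{t,k}$ depends neither on $T$ nor on the solution.

(ii) If $\varphi=0$ and $y=0$, then $z=0$, $r=0$ and $f=0$.
\end{lemma}

\begin{proof}
(i) The function $h_0=h_{B^H(k)}=H\beta\,|\cdot|^{\beta-1}*k$ is smooth. For $t\le s\le T$ put
\[
h^s=h_0\one_{[0,t]}-b(\alpha)\one_{(t,s]} .
\]
By \eqref{cross}, there is a constant $C$, depending on $t$ and $k$ but not on $s$ or $T$, such that
\begin{equation}\label{hs}
\cQ_\R(h^s)\le C+\cQ_\R\big(b(\alpha)\one_{(t,s]}\big).
\end{equation}
In view of \eqref{xih}, \eqref{cross}, \eqref{jumps} and \eqref{poisson}, Lemma~\ref{shift} applies to $\xi=\xi(h^T)$.

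On $(t,T]$ the term containing $\bar r$ disappears from \eqref{shifted}. It\^o's product formula then shows that
\[
\Theta_{t,s}\bar y(s)-\int_t^s\Theta_{t,u}\bar\varphi(u)\,du,\qquad t\le s\le T,
\]
is a $\mathbb G$-local martingale. It is a martingale, since $\sup_{[t,T]}|\bar y|$ and $\int_t^T|\bar\varphi|\,du$ lie in $L^{3/2}$ while $\sup_s|\Theta_{t,s}|$ has all moments. Thus
\[
E|\bar y(t)|\le E|\Theta_{t,T}\bar y(T)|+\int_t^TE|\Theta_{t,s}\bar\varphi(s)|\,ds .
\]

By \eqref{CM}, the transform of an $\mathcal F_s$-measurable variable depends only on the shift up to time $s$. Hence $\bar y(t)=S_{B^H(k)}y(t)$, and $\bar X=S_{\xi(h^s)}X$ for $X\in L^2(\mathcal F_s)$. For such $X$, the bounds \eqref{CS} and \eqref{hs} and the Markov property give
\[
E|\Theta_{t,s}\bar X|\le\big(E\big[\Theta_{t,s}^2e^{\cQ_\R(h^s)}\big]\big)^{1/2}\|X\|_{L^2}\le e^{C/2}\,\widetilde\cZ_{s-t}^{1/2}\,\|X\|_{L^2}.
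\]
This proves \eqref{key}.

(ii) Use \eqref{shifted} with the deterministic choice $\xi=B^H(k)$. Since $\bar y=0$, the martingale part is continuous and of finite variation, so it vanishes. Thus $\bar z=0$ and $\bar f=0$ for every $k$, and therefore $z=0$ and $f=0$. What remains is
\[
\big(b(\alpha(s))+h_\xi(s)\big)\,S_\xi r(s)=0\quad\text{for a.e. }(s,\omega').
\]
Fix a nonzero $k_0\ge0$ in $C_c^\infty(0,\infty)$, so that $h_{B^H(k_0)}>0$ everywhere. Apply the last identity to $\xi=B^H(k+k_0/n)$. For given $(s,\omega')$, the first factor vanishes for at most one $n$. Letting $n\to\infty$ gives $S_{B^H(k)}r(s)=0$ almost everywhere. Hence $r=0$.
\end{proof}

\noindent\textit{Remark}: Taking $\varphi=0$ and $y(T)=0$ in Lemma~\ref{apriori} proves uniqueness on every finite horizon.

\medskip
The next lemma supplies the building blocks for our solutions.

\begin{lemma}\label{product}
Let $k$ be bounded and deterministic, and let $(Y,Z,F)$ solve \eqref{classical} with $w=b(\alpha)k$. Then
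\[
(y,z,r,f)(s)=\cW_s(k)\,\big(Y(s),Z(s),k(s)Y(s),F(s)\big)
\]
solves \eqref{bsde} on $[t_1,t_2]$ with $\varphi(s)=\cW_s(k)\psi(s)$.
\end{lemma}

\begin{proof}
The quadruple is adapted, and it is square integrable by independence. For $t\in[t_1,t_2]$ define
\[
X=y(t)-y(t_1)-\int_{t_1}^t\big[g(\alpha,y,z,r,f)+\varphi\big]ds-\int_{t_1}^tz\cdot dW-\int_{t_1}^tf\cdot dM\in L^2(\Omega).
\]
For deterministic $\xi$ we have $p(s):=S_\xi\cW_s(k)=\exp\int_0^skh_\xi\,du$. By Lemma~\ref{shift} and integration by parts,
\[
S_\xi X=p(t)Y(t)-p(t_1)Y(t_1)-\int_{t_1}^tp\,dY=\int_{t_1}^tYkp\,h_\xi\,ds=\int_{t_1}^tS_\xi r\,h_\xi\,ds .
\]
By \eqref{sk}, this says that $X=\int_{t_1}^tr\,dB^H$.
\end{proof}

\begin{theorem}\label{main}
Let Assumption A hold, and let $K^*$ be given by \eqref{Kstar}.

(i) If $K>K^*$, then for each $\varphi\in L^{2,K}_{\mathbb F}$ the BSDE \eqref{bsde} has at most one solution in $L^{2,K}_{\mathbb F}$. Any such solution satisfies $|y(0)|\le C\|\varphi\|_K$, with $C$ independent of $\varphi$.

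(ii) If $K<K^*$, then the equation with $\varphi=0$ has a solution in $L^{2,K}_{\mathbb F}$ with $y(0)=1$. Consequently, whenever \eqref{bsde} has a solution in this space, it has one with any prescribed initial value.

(iii) For every $K$, the BSDE has a solution in $L^{2,K}_{\mathbb F}$ for all $\varphi$ in a dense subspace of $L^{2,K}_{\mathbb F}$.
\end{theorem}

\begin{proof}
(i) If $y\in L_{\mathbb F}^{2,K}$, then $e^{KT}\|y(T)\|_{L^2}\to0$ along some sequence $T\to\infty$. Along this sequence the first term of \eqref{key} tends to zero, by Lemma~\ref{free}. For the difference of two solutions we have $\varphi=0$. Hence $y(t)=0$ for all $t$, and Lemma~\ref{apriori}(ii) gives uniqueness. For a single solution, take $t=0$ and $k=0$ in \eqref{key}. The Cauchy--Schwarz inequality gives
\[
|y(0)|\le C\Big(\int_0^\infty e^{-2Ks}\widetilde\cZ_s\,ds\Big)^{1/2}\|\varphi\|_K,
\]
and the integral is finite.

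\smallskip
(ii) Fix $K'\in(K,K^*)$. We construct the solution block by block.

\emph{Step 1: choice of the blocks.} By Lemma~\ref{free}, there is $T>0$ with $\cZ_T(i)>e^{2K'T}$ for all $i$. By monotone convergence, these inequalities persist when $\cQ$ is replaced by $\cQ^\varepsilon$ for some $\varepsilon>0$. Fix $T$ and $\varepsilon$, and put $I_n=[nT,(n+1)T)$.

For an integer $N\ge1$, sample the chain on a grid:
\[
v_n(s)=b\Big(\alpha\big(\tfrac TN\lfloor\tfrac{Ns}T\rfloor\big)\Big),\qquad s\in I_n .
\]
The random function $v_n$ takes its values in a finite set $\mathcal V_n$ of step functions, whose cardinality does not depend on $n$. Put
\[
k_n=k_{I_n,v_n},\qquad P_n=\cQ^\varepsilon_{I_n}(v_n),\qquad A_n=\cQ_{I_n}^\varepsilon(v_n,b(\alpha))=-\int k_n\,b(\alpha)\,ds .
\]
These quantities are bounded by deterministic constants independent of $n$ and $N$. As $N\to\infty$, both $A_0$ and $P_0$ converge almost surely to $\cQ^\varepsilon_{I_0}(b(\alpha))$. By dominated convergence we may fix $N$ so that
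\[
\zeta(i):=E_i\big[\Theta_{0,T}^2\,e^{2A_0-P_0}\big]>e^{2K'T}\quad\text{for all }i .
\]
Define
\[
X_n=\frac{\Theta_{nT,(n+1)T}\,e^{A_n-P_n}}{\zeta(\alpha(nT))}.
\]
The Markov property gives the two identities
\begin{equation}\label{two}
E\big[\Theta_{nT,(n+1)T}\,e^{A_n}X_n\mid\cG_{nT}\big]=1,\qquad
E\big[X_n^2e^{P_n}\mid\cG_{nT}\big]=\frac1{\zeta(\alpha(nT))}\le e^{-2K'T}.
\end{equation}

\emph{Step 2: construction.} The function $k_n$ depends on the future of the chain within $I_n$, so it cannot be used directly. Instead we run all its possible values at once. For $v\in\mathcal V_n$, let $(Y^{n,v},Z^{n,v},F^{n,v})$ solve \eqref{classical} on $[nT,(n+1)T]$ with
\[
w=b(\alpha)k_{I_n,v},\qquad\psi=0,\qquad X=X_n\one_{\{v_n=v\}} .
\]
By \eqref{repr} and the first identity in \eqref{two},
\begin{equation}\label{sumone}
\sum_{v\in\mathcal V_n}Y^{n,v}(nT)=1 .
\end{equation}
Let $\Pi_n=X_0\cdots X_{n-1}$ and $\kappa_n=k_0+\dots+k_{n-1}$, with $\Pi_0=1$ and $\kappa_0=0$. Both are $\cG_{nT}$-measurable, and $\kappa_n$ takes finitely many values. On the $n$th block define
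\begin{equation}\label{sol}
(y,z,r,f)(s)=\Pi_n\sum_{v\in\mathcal V_n}\cW_s(\kappa_n+k_{I_n,v})\,\big(Y^{n,v},Z^{n,v},k_{I_n,v}Y^{n,v},F^{n,v}\big)(s).
\end{equation}
This process is adapted. Apply Lemma~\ref{product} to $\Pi_n\one_{\{\kappa_n=\kappa\}}(Y^{n,v},Z^{n,v},F^{n,v})$ for each $v$ and each value $\kappa$ of $\kappa_n$. Summing shows that \eqref{sol} solves the homogeneous equation on the block.

At the left endpoint, \eqref{sumone} gives $y(nT)=\Pi_n\cW_{nT}(\kappa_n)$. At the right endpoint only the term $v=v_n$ survives, and it equals $\Pi_{n+1}\cW_{(n+1)T}(\kappa_{n+1})$. The pieces therefore join to a solution on $[0,\infty)$ with $y(0)=1$.

\emph{Step 3: decay.} Lemma~\ref{blocks} gives $\|\kappa_n\|_H^2\le\sum_{p<n}P_p\le Cn$. For $s\in I_n$, the triangle inequality then yields
\[
\big\|(\kappa_n+k_{I_n,v})\one_{[0,s]}\big\|_H^2\le(\|\kappa_n\|_H+C)^2\le\sum_{p<n}P_p+C(1+\sqrt n).
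\]
Square \eqref{sol} and integrate first over $B^H$. Then condition on $\cG_{nT}$ and use \eqref{est}, noting that $E[X_n^2\mid\cG_{nT}]\le e^{-2K'T}$ because $P_n\ge0$. We obtain
\[
E\int_{I_n}(y^2+|z|^2+r^2+|f|^2)\,ds\le Ce^{C\sqrt n}\,E\prod_{p<n}X_p^2e^{P_p}\le Ce^{C\sqrt n-2K'nT}.
\]
The last step iterates the second identity in \eqref{two}. Since $K<K'$, the solution belongs to $L^{2,K}_{\mathbb F}$. The remaining assertion follows by linearity.

\smallskip
(iii) Let $0\le t_1<t_2$, let $X$ be bounded and $\cG_{t_1}$-measurable, and let $k$ be bounded and supported in $[0,t_1]$. The processes $\varphi(s)=X\one_{(t_1,t_2]}(s)\cW_s(k)$ span a dense subspace of $L^{2,K}_{\mathbb F}$. For such $\varphi$, solve \eqref{classical} on $[0,t_2]$ with $w=b(\alpha)k$, $\psi=X\one_{(t_1,t_2]}$ and terminal value zero. Apply Lemma~\ref{product} and extend the solution by zero.
\end{proof}

\noindent\textit{Remark}: On each block, the solution \eqref{sol} is a finite sum of Wick exponentials with bounded kernels. The loss of uniqueness is thus not caused by a weak notion of integral. For $K>0$ the solution also meets the requirement $r\in L^{2,H}$ of \cite{LFL}, because
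\[
\big\||r|\big\|_H\le C\sum_{n\ge0}\Big(\int_n^{n+1}r^2ds\Big)^{1/2}\in L^2(\Omega).
\]

\medskip
Either behaviour can occur at $K=K^*$. We call the following case the \emph{symmetric model}:
\[
m=2,\qquad q_{12}=q_{21}=q>0,\qquad b(1)=-b(2)=\ell>0,\qquad g_0=0 .
\]

\begin{proposition}\label{endpoint}
In the symmetric model, solutions in $L^{2,K}_{\mathbb F}$ are unique if and only if $K\ge K^*$.
\end{proposition}

\begin{proof}
It suffices to prove $\widetilde\cZ_T\le Ce^{\Lambda T}$, since the uniqueness proof in Theorem~\ref{main}(i) then works at $K=K^*$. By symmetry, the expectation defining $\widetilde\cZ_T$ does not depend on the initial state.

Let $h_1$ and $h_2$ be the restrictions of $b(\alpha)$ to $[0,T]$ and $[T+1,T+1+S]$, extended by zero. By \eqref{cross}, applied to the unit interval between them,
\[
\cQ_\R\big(b(\alpha)\one_{[0,T+1+S]}\big)\ge\cQ_\R(h_1)+\cQ_\R(h_2)+2\cQ_\R(h_1,h_2)-C .
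\]
Given $\cG_T$, each value of $\alpha(T+1)$ has probability at least $(1-e^{-2q})/2$. The two corresponding laws of $h_2$ are exchanged by $h_2\mapsto-h_2$. Since $\cosh\ge1$, it follows that $\widetilde\cZ_{T+S+1}\ge c\,\widetilde\cZ_T\widetilde\cZ_S$ for some $c>0$ independent of $T$ and $S$.

Iterating gives $c\,\widetilde\cZ_{n(T+1)-1}\ge(c\,\widetilde\cZ_T)^n$. Letting $n\to\infty$ and using Lemma~\ref{free}, we find $c\,\widetilde\cZ_T\le e^{\Lambda(T+1)}$.
\end{proof}

\noindent\textbf{Example}: Let $m=1$ and $g=r$, so that $K^*=0$. Put $k(s)=-\eta(1+s)^{-\beta}$ with $\eta>0$. By Lemma~\ref{product},
\[
y(s)=\cW_s(k)\exp\int_0^sk\,du,\qquad r=ky,\qquad z=0
\]
solves the homogeneous equation. Since $|k(s)|\le\eta s^{-\beta}$, scaling in \eqref{Hnorm} gives $\|k\one_{[0,s]}\|_H^2\le C\eta^2s^{1-\beta}$. Hence
\[
Ey(s)^2\le\exp\Big(C\eta^2s^{1-\beta}-\frac{2\eta}{1-\beta}\big((1+s)^{1-\beta}-1\big)\Big),
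\]
which is integrable for small $\eta$. In this example uniqueness fails at $K=K^*$.

\section{The effect of the switching rate}

In this section $g_0=0$ and $b$ is not constant. We multiply all rates $q_{ij}$ by $\lambda>0$ and write $\Lambda(\lambda)=2K^*$ for the resulting free energy. The symbols $\alpha$, $q_{ij}$ and $\bar q$ refer to the chain with $\lambda=1$. A change of time gives
\begin{equation}\label{scale}
\Lambda(\lambda)=\lambda\,\Phi(\lambda^{\beta-1}),\qquad\Phi(\theta)=\lim_{T\to\infty}\frac1T\log E_ie^{\theta\cQ_{[0,T]}(b(\alpha))}.
\end{equation}

\subsection{Fast switching}

Let $\nu$ be the invariant distribution of $\alpha$, and define
\[
m_b=2J_H\int_0^\infty E_\nu\big|b(\alpha(u))-b(\alpha(0))\big|^2\,u^{-2H}du .
\]
The expectation is $O(\min(u,1))$ and is positive for $u>0$, so $0<m_b<\infty$.

\begin{theorem}\label{fast}
Let Assumption A hold with $g_0=0$ and nonconstant $b$. Then $\Lambda(\lambda)\ge m_b\lambda^{2H-1}$ for every $\lambda>0$, and
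\[
\Lambda(\lambda)\sim m_b\,\lambda^{2H-1}\qquad\text{as }\lambda\to\infty .
\]
\end{theorem}

\begin{proof}
Write $\cQ_I$ for $\cQ_I(b(\alpha))$. We have
\[
E_i\cQ_{[0,T]}=2J_H\int_0^Tu^{-2H}\int_0^{T-u}E_i\big|b(\alpha(s+u))-b(\alpha(s))\big|^2ds\,du .
\]
Ergodicity and dominated convergence give $T^{-1}E_i\cQ_{[0,T]}\to m_b$ for every $i$. Jensen's inequality then yields $\Phi(\theta)\ge\theta m_b$.

For the converse, \eqref{bdry} gives $\cQ_{[0,nT]}\le\sum_{p<n}\cQ_{[pT,(p+1)T]}+CnT^{1-\beta}$. By the Markov property,
\[
\Phi(\theta)\le T^{-1}\log\max_iE_ie^{\theta\cQ_{[0,T]}}+C\theta T^{-\beta}.
\]
Divide by $\theta$ and let $\theta\downarrow0$, which is justified by \eqref{jumps} and \eqref{poisson}. Then let $T\to\infty$. We obtain $\limsup_{\theta\downarrow0}\Phi(\theta)/\theta\le m_b$, and \eqref{scale} completes the proof.
\end{proof}

\subsection{Slow switching}

\begin{theorem}\label{slow}
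Let Assumption A hold with $g_0=0$ and nonconstant $b$. Put $\gamma=e_H\ell^2$, where $\ell=\frac12(\max b-\min b)$. Then for all $\lambda,x>0$,
\begin{equation}\label{upper}
\Lambda(\lambda)\le(1-\beta)\gamma x^\beta+\lambda\bar q\,\big(\exp(\beta\gamma x^{\beta-1})-1\big).
\end{equation}
Suppose in addition that $b$ attains its maximum and minimum at states $i_+$ and $i_-$ with $q_{i_+i_-}q_{i_-i_+}>0$. Then
\begin{equation}\label{slowasy}
\Lambda(\lambda)\sim(1-\beta)\,\gamma^{\frac1{1-\beta}}\Big(\frac\beta{\log(1/\lambda)}\Big)^{\frac\beta{1-\beta}}\qquad\text{as }\lambda\downarrow0 .
\end{equation}
\end{theorem}

\begin{proof}
Inequality \eqref{upper} follows from \eqref{jumps} and \eqref{poisson}. Write $L=\log(1/\lambda)$ and fix $\eta\in(0,1)$. Choose $x$ so that $\beta\gamma x^{\beta-1}=(1-\eta)L$. The second term of \eqref{upper} is then at most $\bar q\lambda^\eta$. The first is $(1-\eta)^{-\beta/(1-\beta)}$ times the right side of \eqref{slowasy}. Letting $\lambda\downarrow0$ and then $\eta\downarrow0$ proves the upper bound in \eqref{slowasy}.

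For the lower bound, use Lemma~\ref{steps}(ii) to choose $\varepsilon>0$ with $\cQ^\varepsilon_{[0,n]}(\sigma)\ge(1-\eta/2)e_Hn$ for all large $n$. The kernel of $\cQ^\varepsilon$ is integrable, so every $\{\pm1\}$-valued $h$ satisfies
\[
\big|\cQ^\varepsilon_{[0,n]}(h)-\cQ^\varepsilon_{[0,n]}(\sigma)\big|\le C_\varepsilon\int_0^n|h-\sigma|\,ds .
\]
Hence there is $\delta\in(0,1)$ with the following property. If $h$ starts at $+1$ and changes sign exactly once in each interval $(p-\delta,p)$, $1\le p\le n$, and nowhere else, then $\cQ_{[0,n]}(h)\ge(1-\eta)e_Hn$ for large $n$.

Let $D>0$, and start the chain with rates $\lambda q_{ij}$ at $i_+$. Consider the event that it alternates between $i_+$ and $i_-$, jumping once in each interval $((p-\delta)D,pD)$, $1\le p\le n$, and at no other time in $[0,nD]$. With $\underline q=\min(q_{i_+i_-},q_{i_-i_+})$, this event has probability at least
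\[
(\lambda\underline q\,\delta D)^ne^{-\lambda\bar qnD}.
\]
By scaling, the energy on $[0,nD]$ is at least $(1-\eta)\gamma nD^{1-\beta}$ on this event. Letting $n\to\infty$ gives
\[
\Lambda(\lambda)\ge(1-\eta)\gamma D^{-\beta}-\frac{L-\log(\underline q\,\delta D)}D-\lambda\bar q .
\]
Take $D=(L/(\beta\gamma))^{1/(1-\beta)}$, so that $L/D=\beta\gamma D^{-\beta}$. For small $\lambda$ we have $\underline q\,\delta D\ge1$, and therefore
\[
\Lambda(\lambda)\ge(1-\beta-\eta)\gamma D^{-\beta}-\lambda\bar q .
\]
Since $\gamma D^{-\beta}=\gamma^{1/(1-\beta)}(\beta/L)^{\beta/(1-\beta)}$ and $\eta$ is arbitrary, \eqref{slowasy} follows.
\end{proof}

\noindent\textbf{Example}: Consider the symmetric model and write $b(\alpha(s))=\ell\,\varsigma_s$ with $\varsigma_s=\pm1$. The energy is
\[
2J_H\ell^2\iint\frac{1-\varsigma_s\varsigma_t}{|s-t|^{2H}}\,ds\,dt .
\]
Thus $2K^*$ is the free energy of a continuum Ising model with a long-range antiferromagnetic interaction. The law of the chain supplies the short-range ferromagnetic interaction.

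Here $E_\nu|b(\alpha(u))-b(\alpha(0))|^2=2\ell^2(1-e^{-2qu})$, and
\[
\int_0^\infty(1-e^{-2qu})u^{-1-\beta}du=\frac{(2q)^\beta\,\Gamma(1-\beta)}\beta .
\]
Theorem~\ref{fast} and the reflection formula for $\Gamma$ give
\begin{equation}\label{explicit}
K^*\ge\frac{\ell^2\,(2q)^{2H-1}}{2\,\Gamma(2H+1)\sin^2\pi H},
\end{equation}
with asymptotic equality as $q\to\infty$. Theorem~\ref{slow} gives
\[
K^*\sim(1-H)\,(e_H\ell^2)^{\frac1{2-2H}}\Big(\frac{2H-1}{\log(1/q)}\Big)^{\frac{2H-1}{2-2H}}\qquad\text{as }q\downarrow0 .
\]
By \eqref{scale}, $K^*/q$ depends only on $H$ and $\ell^2q^{2H-2}$. Hence, for fixed $q$ and $\ell\to\infty$, the threshold is of order $\ell^{1/(1-H)}(\log\ell)^{-(2H-1)/(2-2H)}$.

For comparison, put the same coefficient $\pm\ell$ in front of the Brownian integrand $z$, and take $b=0$. Then $E\Theta_{0,T}^2=e^{\ell^2T}$, so $K^*=\ell^2/2$ for every $q$.

\section{Infinite horizon FBSDE}

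We return to the claims of \cite{LFL}. Let $\alpha$ and $b$ be as in the symmetric model, and let $\Psi:\R\to\R$ be Lipschitz. Consider
\begin{equation}\label{fbsde}
\left\{\begin{aligned}
dx(s)&=-\kappa_xx(s)\,ds,\qquad x(0)=\Psi(y(0)),\\
dy(s)&=\big[-\kappa_yy(s)+b(\alpha(s))r(s)\big]ds+z(s)\cdot dW(s)+r(s)\,dB^H(s)+f(s)\cdot dM(s).
\end{aligned}\right.
\end{equation}
These coefficients have the Lipschitz and monotonicity properties required in Assumptions B and C of \cite{LFL}. The monotonicity constants are $\kappa_x$ and $\kappa_y$, and the Lipschitz constant in $r$ is $\ell$. None of these constants depends on $q$.

\begin{corollary}\label{fb}
Let $H\in(\frac12,1)$, $\ell>0$ and $\kappa_y,K\in\R$. Suppose that $q$ is so large that
\[
\frac{\ell^2\,(2q)^{2H-1}}{2\,\Gamma(2H+1)\sin^2\pi H}>K-\kappa_y .
\]
Then the backward equation in \eqref{fbsde} has a solution in $L^{2,K}_{\mathbb F}$ with any prescribed value of $y(0)$. If $\kappa_x>K$, the same is true of the FBSDE \eqref{fbsde}.
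\end{corollary}

\begin{proof}
Here $\Theta_{0,T}=e^{\kappa_yT}$, so the critical weight is $\kappa_y$ plus that of the symmetric model. By \eqref{explicit} it exceeds $K$, and Theorem~\ref{main}(ii) applies. For the forward equation take $x(s)=\Psi(y(0))e^{-\kappa_xs}$, which lies in $L^{2,K}_{\mathbb F}$ when $\kappa_x>K$.
\end{proof}

\noindent\textit{Remark}: Corollary~\ref{fb} contradicts the uniqueness assertion of \cite[Theorem 4.3]{LFL}. It also contradicts the stability estimate of \cite[Theorem 5.4]{LFL}, which implies uniqueness. The failure persists for arbitrarily small $\ell>0$ and arbitrarily large $K-\kappa_y$ and $\kappa_x-K$. Taking diagonal systems gives the same conclusion in every dimension. The proof in \cite{LFL} passes through Lemma 4.2 there, which has the additional hypothesis
\[
\langle y,\,g(y,z,r,f)-g(0,0,0,0)\rangle\ge L\,(-|y|^2-|z|^2+|r|^2+|f|^2),\qquad L>0 .
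\]
No generator satisfies this at $y=z=0$ and $r\neq0$.

\section{Conclusion}

For scalar linear BSDEs under Assumption A, the boundary between uniqueness and non-uniqueness in infinite horizon is half the free energy of the chain in a long-range interaction of exponent $2H$. If the coefficient of the fractional integrand is constant, this interaction vanishes and the boundary is the classical one. If the coefficient switches, any valid uniqueness theorem must take the transition rates into account.

Several questions are not settled here. We prove existence only for a dense set of data; in view of \cite{BV}, existence for all square integrable data should not be expected. At $K=K^*$ we have decided uniqueness only for the symmetric model and the one-state example. We have not determined the threshold for systems with non-commuting coefficients. Finally, our results concern the solvability theory of \cite{LFL} and not its game, whose adjoint generator does not involve $r$.

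\begin{thebibliography}{99}

\bibitem{B05} C. Bender, \emph{Explicit solutions of a class of linear fractional BSDEs}, Systems Control Lett., 54 (2005), pp. 671--680.

\bibitem{B14} C. Bender, \emph{Backward SDEs driven by Gaussian processes}, Stochastic Process. Appl., 124 (2014), pp. 2892--2916.

\bibitem{BV} C. Bender and L. Viitasaari, \emph{A general non-existence result for linear BSDEs driven by Gaussian processes}, Stochastic Process. Appl., 127 (2017), pp. 1204--1233; arXiv:1509.02257.

\bibitem{BHOS} F. Biagini, Y. Hu, B. \O ksendal and A. Sulem, \emph{A stochastic maximum principle for processes driven by fractional Brownian motion}, Stochastic Process. Appl., 100 (2002), pp. 233--253.

\bibitem{CE} S. N. Cohen and R. J. Elliott, \emph{Stochastic Calculus and Applications}, 2nd ed., Birkh\"auser, 2015.

\bibitem{DLLZ} K. Ding, X. Li, S. Lv and X. Zhang, \emph{An infinite horizon sufficient stochastic maximum principle for regime switching diffusions and applications}, arXiv:2506.11523.

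\bibitem{DHP} T. E. Duncan, Y. Hu and B. Pasik-Duncan, \emph{Stochastic calculus for fractional Brownian motion I. Theory}, SIAM J. Control Optim., 38 (2000), pp. 582--612.

\bibitem{GLL} A. Giuliani, J. L. Lebowitz and E. H. Lieb, \emph{Ising models with long-range antiferromagnetic and short-range ferromagnetic interactions}, Phys. Rev. B, 74 (2006), 064420.

\bibitem{HP} Y. Hu and S. Peng, \emph{Backward stochastic differential equation driven by fractional Brownian motion}, SIAM J. Control Optim., 48 (2009), pp. 1675--1700.

\bibitem{Ja} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{LFL} C. Liu, H. Fan and Y. Li, \emph{Two-person zero-sum stochastic linear quadratic control problems with Markov chains and fractional Brownian motion in infinite horizon}, arXiv:2412.16538.

\bibitem{MN} L. Maticiuc and T. Nie, \emph{Fractional backward stochastic differential equations and fractional backward variational inequalities}, J. Theoret. Probab., 28 (2015), pp. 337--395.

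\bibitem{MuN} R. Musina and A. I. Nazarov, \emph{On fractional Laplacians}, Comm. Partial Differential Equations, 39 (2014), pp. 1780--1790.

\bibitem{NS} I. Norros and E. Saksman, \emph{Local independence of fractional Brownian motion}, Stochastic Process. Appl., 119 (2009), pp. 3155--3172.

\bibitem{PP} E. Pardoux and S. Peng, \emph{Adapted solution of a backward stochastic differential equation}, Systems Control Lett., 14 (1990), pp. 55--61.

\bibitem{PS} S. Peng and Y. Shi, \emph{Infinite horizon forward-backward stochastic differential equations}, Stochastic Process. Appl., 85 (2000), pp. 75--92.

\bibitem{WX} Q. Wei and Y. Xu, \emph{Infinite horizon linear quadratic mean field problems with common noise and regime switching via conditional McKean--Vlasov FBSDEs}, arXiv:2511.17023.

\bibitem{WY} Q. Wei and Z. Yu, \emph{Infinite horizon forward-backward SDEs and open-loop optimal controls for stochastic linear-quadratic problems with random coefficients}, SIAM J. Control Optim., 59 (2021), pp. 2594--2623.

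\bibitem{Yu} Z. Yu, \emph{Infinite horizon jump-diffusion forward-backward stochastic differential equations and their application to backward linear-quadratic problems}, ESAIM Control Optim. Calc. Var., 23 (2017), pp. 1331--1359.

\end{thebibliography}

\end{document}
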